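\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aG}{\alpha_{\rm G}}

\begin{document}

\title{\bf Dynamical freezing beyond the equilibrium capacity\\ in sparse attractor neural networks\\ with global inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Simulations of Hopfield-type networks give larger storage capacities than replica theory. Steffan and K\"uhn suggested nonextensive barriers or dynamically frozen phases as the cause. We prove that both occur in the Hebbian network of $0/1$ neurons with global inhibition, in the limit of activity $a\to0$ with $K=aN\ge\ln^6(1/a)$. The exact ground state energy at given overlap and activity has, to leading order, no retrieval minimum above the load $\aG=1/(2a|\ln a|)$. Nevertheless, at every fixed multiple of $\aG$, the sequential $T=0$ dynamics started in a pattern keeps an overlap close to one. This requires a nonnegative threshold and a positive inhibition whose sum is below the signal. It holds for $a^{-c}$ sweeps, and for all times if $K$ is at most a small power of $N$ and ties are excluded. We compute the number of spuriously active neurons. If $\omega K$ of them are tolerated, the optimal dynamical capacity of these networks is $(1+\omega)\aG$. Above $\aG$, the states reached are separated from zero overlap by barriers that are an arbitrarily small fraction of $K$. Other retrieval states, invisible in equilibrium, have barriers of order $K$. For suitable thresholds they exist even without inhibition.
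\end{abstract}

\section{Introduction}

The storage capacity of the Hopfield model [1] can be determined in two ways. One may look for the largest load at which the equilibrium free energy has a retrieval minimum. Or one may start the network in a stored pattern, run the zero temperature dynamics, and see whether the pattern survives. Amit, Gutfreund and Sompolinsky [2] obtained $0.138$ by the first method, assuming replica symmetry, and $0.145\pm0.009$ by the second. The difference was at first attributed to replica symmetry breaking (RSB) [3].

Steffan and K\"uhn [4] showed that RSB is far too weak for this: two steps of it give only $0.138\,187$. For the low-activity model of [5] at activity $0.1$ they found $0.495$, against a simulated $0.585\pm0.01$ [6]. They left the discrepancy as an open problem and proposed two explanations. The dynamics might be caught behind nonextensive energy barriers. Or there might be dynamically frozen phases which an equilibrium calculation does not detect.

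The equilibrium side is now much better understood. A Parisi formula has been proved for the standard model [7], and its numerical evaluation gives the capacity $0.138\,198$ [8]. The classical rigorous results on retrieval rest on a barrier or a contraction around the pattern [9], or on its stability under one update [10], and they concern smaller loads. Above the equilibrium capacity there are annealed counts of metastable states [11] and mean-field studies of transient retrieval [12]. Mean-field equations for block-sequential spin glass dynamics have been proved for a bounded number of sweeps [13]. We know of no published proof that the capacity of the sequential dynamics of a Hebbian network exceeds its exact equilibrium capacity.

Here we give such a proof for the low-activity network of Tsodyks and Feigel'man [14] with the global inhibition of Buhmann, Divko and Schulten [15]. We work in the limit of small activity $a$, with patterns of $K=aN\ge\ln^6(1/a)$ active neurons. Loads are written as $\alpha=s^2\aG$, where $\aG=1/(2a|\ln a|)$ is Gardner's value [16]. The threshold $U$ and the inhibition $g$ are measured in units of the signal. Our results are as follows.

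\begin{enumerate}
\item The $T=0$ equilibrium capacity, optimized over $U$ and $g$, is $\aG$ to leading order. We obtain this from the exact constrained ground state energy, so no amount of RSB can change it.
\item Let $U\ge0$, $g>0$ and $U+g<1$. Then for \emph{every} $s$ the $T=0$ dynamics keeps almost all neurons of the pattern active. For $s>U+g$ it switches on further neurons until about $k_*K$ are active, where $k_*$ is the larger root of $U+gk=s\sqrt k$. This is proved for $a^{-c}$ sweeps, with a small $c>0$. It is proved for all times if $K$ is at most a small power of $N$ and ties are excluded.
\item For $s>1$, the states so reached can be connected to states of zero overlap across barriers that are an arbitrarily small fraction of $K$.
\item For $s>1$ there are also retrieval states with barriers of order $K$. For a suitable threshold this holds even at $g=0$.
\end{enumerate}

Thus both phenomena proposed in [4] are present, and the dynamics started in a pattern realizes the first. The mechanism is simple. The equilibrium retrieval state is destroyed by rare sets of neurons which gain much energy from the crosstalk. The dynamics, however, recruits each new neuron with a field barely above the threshold, and gains almost no energy from it. On the neurons it has ever activated, the energy is therefore bounded below by that of a network \emph{without crosstalk}, and there the pattern lies in a deep valley.

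Sec.~2 defines the model. Sec.~3 collects the estimates on the crosstalk, whose derivations are given in appendices. Sec.~4 contains the four theorems and their proofs. In Sec.~5 we relate them to spin glasses and to dense submatrix problems, and Sec.~6 discusses what remains open.

\section{The Low-Activity Hopfield Model}

There are $N$ neurons and $p=\alpha N$ patterns. The variables $\eta_i^\mu\in\{0,1\}$ are independent with mean $a$. We put $x_i^\mu=\eta_i^\mu-a$ and $\Pi^\mu=\{i:\eta_i^\mu=1\}$, and abbreviate
\[
K=aN,\qquad L=\ln(1/a).
\]
A state of the network is the set $S$ of its active neurons. The couplings and the energy are
\begin{equation}
J_{ij}=\frac1K\sum_{\mu=1}^p x_i^\mu x_j^\mu,\qquad
H(S)=-\sum_{\substack{i<j\\ i,j\in S}}\Big(J_{ij}-\frac gK\Big)+U|S| ,
\end{equation}
with constants $U,g\ge0$. There are no self-couplings. The model of [4,5] has $g=0$ and neurons with values proportional to $1-a$ and $-a$, instead of $1$ and $0$.

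The $T=0$ dynamics proceeds in sweeps. In each sweep every neuron is visited once, and it is flipped if this strictly lowers $H$. The order may change from sweep to sweep, but is chosen independently of the patterns. An inactive neuron $i$ thus fires if $\sum_{j\in S}J_{ij}>\theta(|S|/K)$, where
\begin{equation}
\theta(k)=U+gk,\qquad \Theta(k)=\int_0^k\theta(r)\,dr .
\end{equation}

All limits are taken along sequences with
\begin{equation}
a\to0,\qquad K\ge L^6,\qquad \alpha/\aG=2aL\alpha\to s^2,\quad s>0. \label{limit}
\end{equation}
In particular $pa^2\sim s^2K/(2L)$, $p\le N^2$ and $\ln N=o(K)$. The threshold may carry a correction $o(1)$. We write w.h.p.\ for `with probability tending to one'. Since the sequence is arbitrary, the results include the traditional order of limits, first $N\to\infty$ and then $a\to0$.

The pattern to be retrieved is $\Pi=\Pi^1$. We condition on it, assuming $|\Pi|\sim K$. The activity, the overlaps and the crosstalk energy of a state are
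\[
k(S)=\frac{|S|}K,\qquad m_\mu(S)=\frac{|S\cap\Pi^\mu|}K,\qquad
w(S)=\frac1{K^2}\sum_{\mu\ge2}\ \sum_{\substack{i<j\\ i,j\in S}}x_i^\mu x_j^\mu ,
\]
and $m=m_1$. Only states with $k\le R$ will occur, where $R\ge1$ is a constant. Terms $o(1)$ are uniform in these states, and in Secs.~3 and 4 constants $C$ depend only on $R,s,U,g$. We have
\begin{equation}
e(S):=H(S)/K=\Theta(k)-\tfrac12m^2-w(S)+o(1). \label{energy}
\end{equation}
An energy is called \emph{extensive} if it is of order $K$, which is the order of the signal term.

\section{The Crosstalk Energy}

\subsection{General theory}

The crosstalk behaves like a Gaussian process, except for the contribution of patterns which have a sizeable overlap with the state. Call $\mu\ge2$ \emph{heavy} for $S$ if $m_\mu(S)>L^{-2}$. Call $Q\subset\{2,\dots,p\}$ \emph{admissible} for $S$ if it contains all heavy patterns and $|Q|\le q:=\lceil2RL^2\rceil$. It is then admissible for all subsets of $S$. We put
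\[
S^Q=S\cap\Big(\Pi\cup\bigcup_{\mu\in Q}\Pi^\mu\Big),\qquad k_0(S)=k(S^Q).
\]
A \emph{step function} on $S$ is a symmetric array $b_{ij}$ which depends only on the blocks of $i$ and $j$ in some partition of $S$. The number of blocks and the size of the entries are bounded by fixed constants. With sums over pairs in $S$, we define
\[
w^Q(b)=\frac1{K^2}\sum_{\mu\ge2,\ \mu\notin Q}\ \sum_{i<j}b_{ij}x_i^\mu x_j^\mu,
\qquad \|b\|^2=\frac1{K^2}\sum_{i<j}b_{ij}^2 .
\]
We write $w^Q(\Gamma)$ if $b$ is the indicator of a set $\Gamma$ of pairs, and $w^Q(B)$ if $\Gamma$ consists of all pairs in $B$. The vector $x_i=(x_i^\mu)_{\mu\ge2}$ is called the \emph{row} of neuron $i$.

\begin{lemma}\label{entropy}
For large $N$, the following hold with probability at least $1-N^{-3}$.

{\rm(a)} All patterns have size $(1+o(1))K$, and all rows have $|x_i|^2=(1+o(1))pa$.

{\rm(b)} Every $S$ with $k\le R$ has an admissible set. For each admissible $Q$,
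\[
k_0=m+\sum_{\mu\in Q}m_\mu+o(1),\qquad w(S)=w^Q(S)+\frac12\sum_{\mu\in Q}m_\mu^2+o(1).
\]

{\rm(c)} For all such $S$ and $Q$, and all step functions $b$ on $S$,
\begin{equation}
w^Q(b)\le s\sqrt{k-k_0}\,\|b\|+o(1). \label{first}
\end{equation}
\end{lemma}

The proof is in Appendix A. Inequality (\ref{first}) is a first moment bound, and $(k-k_0)KL$ is the entropy of the choice of $S$. We shall use two consequences:
\begin{align}
w(B)&=o(1) &&\text{for } B\subset\Pi, \label{inside}\\
|w(S)-w(B)|&\le C\,k(S)\sqrt{k(S\setminus B)}+o(1) &&\text{for } B\subset S. \label{cont}
\end{align}
For (\ref{inside}), note that $k=k_0=m$ and take $b=\pm1$. For (\ref{cont}), let $\pm b$ be the indicator of the pairs meeting $S\setminus B$, so that $\|b\|^2\le k(S)k(S\setminus B)$. By (b), the patterns in $Q$ contribute at most $k(S)k(S\setminus B)+o(1)$ to the difference.

\subsection{The field of a new neuron}

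Let $\nu$ be the law of a row, and $M(S)=\sum_{i\in S}x_i$. Given the rows in $S$, a new neuron with row $x\sim\nu$ receives the crosstalk field
\[
X(S)=x\cdot M(S)/K .
\]
Adding this neuron to $S$ raises $w$ by $X(S)/K$.

Call a set $A$ of neurons \emph{$\delta$-regular} if
\begin{itemize}
\item[(R1)] $m_\mu(A)\le\delta$ for all $\mu\ge2$;
\item[(R2)] every $S\subset A$ with $k\le R$ has at most $q$ heavy patterns and satisfies $|M(S)|^2=paK(k+o(1))$.
\end{itemize}
Here $o(1)$ is bounded by a fixed null sequence, so regularity depends only on the rows in $A$. We have $|M(S)|^2=\sum_{i\in S}|x_i|^2+2K^2w(S)$ and $K=o(pa)$. By Lemma~\ref{entropy} and (\ref{cont}), the null sequence can thus be chosen so that w.h.p.\ (R2) holds for the whole network.

\begin{lemma}\label{field}
Fix $r$, $k_{\min}>0$ and $z_{\max}$. There is $\delta>0$ such that the following hold uniformly for subsets of a $\delta$-regular set.

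{\rm(a)} If $B_1,\dots,B_r$ are disjoint, $k(B_l)\ge k_{\min}$, $\sum_l k(B_l)\le R$ and $0\le z_l\le z_{\max}$, then
\[
\nu\big(X(B_l)>z_l\text{ for all }l\big)=\exp\Big\{-L\Big(\sum_l\frac{z_l^2}{s^2k(B_l)}+o(1)\Big)\Big\}.
\]

{\rm(b)} If $k(S)\ge k_{\min}$, $k(S\cup B)\le R$, $0\le z\le z_{\max}$ and $0<\zeta\le1$, then
\[
\nu\Big(X(B)>z\,\frac{|S\cap B|}{|S|}+\zeta\ \Big|\ X(S)>z\Big)\le\exp\Big\{-L\Big(\frac{\zeta^2}{s^2R}-o(1)\Big)\Big\}.
\]
\end{lemma}

This is proved in Appendix B. We also need a counting bound. Let $Z$ be the number of events that occur in an adapted sequence, and $P$ the sum of their conditional probabilities. Then
\begin{equation}
{\rm Prob}\big(Z\ge\zeta K,\ P\le Ke^{-\kappa L}\big)\le \exp(K-\zeta\kappa KL)\qquad(\zeta,\kappa>0). \label{count}
\end{equation}
Indeed, the partial sums make $\exp(\lambda Z-(e^\lambda-1)P)$ a supermartingale, and one takes $\lambda=\kappa L$.

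\section{Results}

\subsection{Equilibrium}

For $0\le m\le1$ and $k\ge m$, let
\[
E_N(m,k)=\min\big\{e(S):\ |S\cap\Pi|=\lfloor m|\Pi|\rfloor,\ |S\setminus\Pi|=\lfloor(k-m)K\rfloor\big\}.
\]
This is the $T=0$ free energy at given overlap and activity, which the successive RSB schemes approximate. An \emph{equilibrium retrieval state} is a local minimum of its limit with $m>0$.

\begin{theorem}\label{statics}
Let $s\ge3/4$. In the limit {\rm(\ref{limit})}, $E_N$ converges in probability, uniformly on compact sets, to
\[
f(m,k)=\Theta(k)-\tfrac12m^2-G(m,k),\qquad G(m,k)=s\,(k-m)\sqrt{\frac{k+m}2}.
\]
If $s<U+g<1$, then $(1,1)$ is a strict local minimum of $f$. If $s>1$, then $f$ is strictly increasing in $m$, and there is no equilibrium retrieval state for any $U$ and $g$.
\end{theorem}

\begin{proof}
Take $Q$ admissible for $S$. Inequality (\ref{first}), applied to the set $S^Q$, gives $w^Q(S^Q)=o(1)$. The indicator of the remaining pairs of $S$ has $\|b\|^2=(k^2-k_0^2)/2+o(1)$. Hence
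\begin{equation}
w(S)\le G(k_0,k)+\frac12\sum_{\mu\in Q}m_\mu^2+o(1). \label{upper}
\end{equation}
Since $(k+3x)^2-8x(k+x)=(k-x)^2$, we have
\begin{equation}
-\partial_xG(x,k)=\frac{s\,(k+3x)}{\sqrt{8(k+x)}}\ge s\sqrt x . \label{slope}
\end{equation}
By Lemma~\ref{entropy}(a),(b) and $s\ge3/4$, it follows that
\[
G(m,k)-G(k_0,k)\ge\tfrac23s\,(k_0-m)^{3/2}\ge\frac12\sum_{\mu\in Q}m_\mu^{3/2}-o(1)\ge\frac12\sum_{\mu\in Q}m_\mu^2-o(1).
\]
So $w(S)\le G(m,k)+o(1)$ for all $S$, with probability at least $1-N^{-3}$. On the exceptional event, $|w|\le R^2N^2$.

Appendix C shows that the maximum of $w$ at given $(m,k)$ has expectation at least $G(m,k)-o(1)$. The two bounds imply that this maximum converges to $G(m,k)$ in probability. Uniformity follows from (\ref{cont}).

Near $(1,1)$, the linear part of $f-f(1,1)$ is $(1-\theta(1))(1-m)+(\theta(1)-s)(k-m)$, which gives the second assertion. The third follows from $\partial_mf\ge s\sqrt m-m$.
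\end{proof}

\subsection{The zero temperature dynamics}

The equilibrium capacity, optimized over $U$ and $g$, is thus $\aG$. The dynamics does not notice this value. Define
\[
k_*=\inf\{k\ge1:\ U+gk>s\sqrt k\}.
\]

\begin{theorem}\label{dynamics}
Let $U\ge0$, $g>0$, $U+g<1$, and let $s>0$ be arbitrary. Start the $T=0$ dynamics in $\Pi$. For every $\eps>0$ there is $c>0$ such that the following hold w.h.p.\ in the limit {\rm(\ref{limit})}.

{\rm(a)} Throughout the first $\lfloor a^{-c}\rfloor$ sweeps,
\[
m\ge1-\eps,\qquad k\le k_*+\eps,\qquad e\ge e(\Pi)-\eps .
\]

{\rm(b)} If $s\ne U+g$, then $k\ge k_*-\eps$ at all but at most $a^cN$ of the single-neuron updates in these sweeps.

{\rm(c)} Suppose also that $K\le N^{c/4}$, and that ties are excluded in the sense that
\begin{equation}
{\rm dist}\big(UK+(g+pa^2)j,\ \mathbb Z\big)\ge N^{-1/3}\quad\text{for all integers }0\le j\le(k_*+1)K. \label{ties}
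\end{equation}
Then the dynamics reaches a fixed point within these sweeps, so that {\rm(a)} holds for all times. If $s\ne U+g$, the fixed point has $|k-k_*|\le\eps$.
\end{theorem}

Condition (\ref{ties}) is generic. If $U$ is shifted by a uniform random amount in $[0,1/K]$, it fails with probability $O(KN^{-1/3})$.

\begin{proof}
The energy of a part of the pattern without crosstalk is $e_0(m)=\Theta(m)-m^2/2$, and $e_0'(1)=U+g-1<0$. We may take $\eps<1/2$ so small that $e_0$ is strictly decreasing on $[1-\eps,1]$ and $\theta(k)>s\sqrt k$ on $(k_*,k_*+\eps]$. Put
\[
\bar k=k_*+\eps/2,\qquad R=2k_*+2,\qquad n=\lfloor e^{cL}\rfloor .
\]
Take $\delta\le g/12$ from Lemma~\ref{field} with $k_{\min}=1/2$ and $z_{\max}=\theta(R)+1$. A small $\zeta>0$ will be chosen in terms of $\eps$, and $c$ is chosen last.

\medskip
(i) \emph{Revealing the rows.} Call a neuron \emph{fresh} if it has never been active, and call its first activation a \emph{birth}. Let $A$ be the set of neurons which are not fresh. At the start we reveal the rows of $\Pi$. When a fresh neuron is visited we reveal whether it fires, and only if it does we reveal its row. This information determines the trajectory.

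We stop as soon as $m<1-\eps$, or $k>k_*+\eps$, or $A$ is not $\delta$-regular, or $n$ sweeps are completed. Sums over $t$ below run over the visits to fresh neurons up to this time. A neuron born during a sweep stays active until the end of that sweep, so there are at most $nRK$ births.

A fresh neuron visited at step $t$, in state $S$, fires if its row lies in a half-space
\[
C_t=\{X(S)>\theta(k)+O(a)\},
\]
where the term $O(a)$ comes from the first pattern. This half-space is determined by the past. By Lemma~\ref{field}(a),
\begin{equation}
\pi_t:=\nu(C_t)=\exp\Big\{-L\Big(\frac{\theta(k)^2}{s^2k}+o(1)\Big)\Big\}. \label{pi}
\end{equation}
Since $\theta(k)-3\delta\ge g/4$, the same lemma gives, with $c_0=g^2/(40s^2R)$,
\begin{equation}
\pi_t\le\nu\big(X(S)>\theta(k)-3\delta\big)\le e^{-2c_0L}. \label{small}
\end{equation}

The past is unchanged if the row of a fresh neuron is replaced by another row which fails the same tests. Given the past, this row therefore has the law $\nu$, conditioned to avoid the half-spaces of its earlier visits. For $c<c_0$, the conditioning event has probability at least $1/2$, by (\ref{small}). So the conditional probability of a birth with row in a set $D$ is at most $2\nu(C_t\cap D)$.

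Let $h_t$ be the conditional probability of a birth at step $t$. It is at least the $\nu$-measure of the part of $C_t$ not covered at earlier visits to the same neuron. Hence $\pi_t$ is at most the sum of $h_{t'}$ over the visits $t'\le t$ to that neuron, and $\sum_t\pi_t\le n\sum_th_t$. The expectation of $\sum_th_t$ is the expected number of births. By Markov's inequality, w.h.p.
\begin{equation}
\sum_t\pi_t\le n^3K. \label{budget}
\end{equation}

\medskip
(ii) \emph{No other pattern is recruited.} Fix $\mu\ge2$. Changing the entry $\eta^\mu$ of a row changes $X(S)$ by at most $2\delta$. So (\ref{small}) gives $\nu(C_t\cap\{\eta^\mu=1\})\le ae^{-2c_0L}$. The conditional probabilities of births in $\Pi^\mu$ therefore add up to at most $2nNae^{-2c_0L}\le Ke^{-c_0L}$.

By (\ref{count}) and a union bound over $\mu$, w.h.p.\ no pattern $\mu\ge2$ has $\delta K/2$ births. Also $m_\mu(\Pi)=o(1)$, by Lemma~\ref{entropy}(b). Thus w.h.p.\ the process is not stopped by a failure of regularity.

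\medskip
(iii) \emph{The energy on the activated neurons.} We claim that w.h.p., when the process stops, every $S\subset A$ with $k\le R/2$ satisfies
\begin{equation}
e(S)\ge e_0(m)+\frac g2\,(k-\bar k)_+^2-C\sqrt\zeta-o(1). \label{key}
\end{equation}

Such a set is specified by $B_0=S\cap\Pi$ and by the set $I\subset\{1,\dots,\lfloor nRK\rfloor\}$ of the ranks of its other neurons in the order of birth. The number of choices is at most
\begin{equation}
2^{|\Pi|}(3n)^{RK}=\exp\big(cRKL+O(K)\big). \label{choices}
\end{equation}
Fix $(B_0,I)$ in advance, with $|B_0|+|I|\le RK/2$. We grow a set $B$ along with the dynamics, starting from $B_0$. Suppose that a birth with rank in $I$ occurs while the network is in a state $S'$ of activity $k'$. Call it \emph{ordinary} if
\[
k'\le\bar k\qquad\text{and}\qquad X(B)\le\theta(k')\,\frac{|S'\cap B|}{|S'|}+\zeta ,
\]
and in this case add the neuron to $B$. Otherwise call it \emph{exceptional}. Before each step, $B$ is determined by the past.

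There is a $c_1>0$, depending on $\eps$ and $\zeta$ but not on $c$, with the following two properties. If $k'>\bar k$, then $\pi_t\le ae^{-2c_1L}$, by (\ref{pi}). If $k'\le\bar k$, an exceptional birth has conditional probability at most $2\pi_te^{-2c_1L}$, by Lemma~\ref{field}(b). On the event (\ref{budget}), and for $c<c_1/4$, the conditional probabilities of exceptional births thus add up to at most
\[
2(nK+n^3K)e^{-2c_1L}\le Ke^{-c_1L}.
\]
Take also $cR<\zeta c_1/2$. Then (\ref{count}) and (\ref{choices}) show that w.h.p.\ there are fewer than $\zeta K$ exceptional births, simultaneously for all $(B_0,I)$.

Now consider an ordinary birth, and let $r=k(B)$ just before it. Then
\[
\theta(k')\,\frac{|S'\cap B|}{|S'|}\le\theta(k')\min(1,r/k')\le\theta(\min(r,\bar k)).
\]
For $r\ge k'$ the last step holds because $\theta$ is increasing. For $r<k'$ it reads $Ur/k'+gr\le U+gr$, and holds because $U\ge0$. We sum over the ordinary births and use (\ref{inside}) for $B_0$. The exceptional neurons are then restored by means of (\ref{cont}). This gives
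\[
w(S)\le\int_m^k\theta(\min(r,\bar k))\,dr+C\sqrt\zeta+o(1).
\]
Inserting this in (\ref{energy}) proves (\ref{key}).

\medskip
(iv) \emph{Proof of {\rm(a)}.} Choose $\zeta$ so that $C\sqrt\zeta$ is smaller than each of $e_0(1-\eps)-e_0(1)$, $g\eps^2/8$ and $\eps$. Along the trajectory, $e\le e(\Pi)=e_0(1)+o(1)$, and $m$ and $k$ change by at most $1/K$ per step. By (\ref{key}), the process cannot be stopped by $m<1-\eps$ or by $k>k_*+\eps$. So it completes $n$ sweeps, and (\ref{key}) also gives $e\ge e(\Pi)-\eps$.

\medskip
(v) \emph{Proof of {\rm(b)}.} If $s<U+g$, then $k_*=1$ and $k\ge m\ge1-\eps$. Let $s>U+g$. The function $\theta(k)-s\sqrt k$ is convex, negative at $1$ and zero at $k_*$. For small $\eps$ it is negative on $[1-\eps,k_*-\eps]$. There (\ref{pi}) gives $\pi_t\ge ae^{c_2L}$, with $c_2>0$ independent of $c$.

By (\ref{budget}), at most $n^3Ne^{-c_2L}$ visits to fresh neurons occur with $k$ in this range. The visits to other neurons number at most $n|A|=O(n^2aN)$. For small $c$ the total is less than $a^cN$.

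\medskip
(vi) \emph{Proof of {\rm(c)}.} Take $c\le1/5$. Put $n_{ij}=\sum_\mu\eta_i^\mu\eta_j^\mu$ and $d_i=\sum_\mu\eta_i^\mu$. By Bernstein's inequality, w.h.p.\ all $d_i=pa+O(\sqrt{N\ln N})$. Hence
\[
KJ_{ij}=n_{ij}-a(d_i+d_j)+pa^2=n_{ij}-pa^2+O\big(a\sqrt{N\ln N}\big).
\]
Summed over $O(K)$ neurons, the error is $o(N^{-1/3})$. Let $\tau_j=UK+(g+pa^2)j$. By (\ref{ties}), the flips are the same as those of the $T=0$ dynamics for
\[
H'(S)=-\sum_{\substack{i<j\\ i,j\in S}}n_{ij}+\sum_{j=0}^{|S|-1}\big(\lfloor\tau_j\rfloor+\tfrac12\big)=KH(S)+O(K).
\]
Each flip lowers $H'$ by at least $1/2$. By (a), there are at most $2K^2$ flips in the first $n$ sweeps. Since $K^2=o(n)$, one of the first $n/2$ sweeps contains no flip, and the state is then a fixed point. It persists for more than $a^cN$ of the updates considered, so (b) applies to it.
\end{proof}

The theorem determines a dynamical capacity. Suppose that $\omega K$ active neurons outside the pattern are tolerated, so that we require $k_*<1+\omega$. For all parameters in Theorem~\ref{dynamics} we have $\theta(k)<k$ when $k\ge1$, and therefore $k_*\ge s^2$. For $U=0$ we have $k_*=\max(1,s^2/g^2)$, and $g$ may be close to $1$. Optimizing over these parameters gives
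\begin{equation}
\alpha_c^{\rm dyn}=(1+\omega)\,\aG,\qquad\text{whereas}\qquad\alpha_c^{\rm eq}=\aG . \label{capacities}
\end{equation}
Allowing the same errors does not raise the equilibrium value, since Theorem~\ref{statics} excludes retrieval minima at every activity $k$.

\subsection{Nonextensive barriers}

The valley in (\ref{key}) exists only among the neurons which the dynamics has found. The full network offers an almost free way out.

\begin{theorem}\label{barrier}
Let $s>1$ and $\eps>0$. W.h.p.\ in the limit {\rm(\ref{limit})}, there is a path of single flips from $\Pi$ to a state with $m=0$, along which
\[
|k-1|\le\eps,\qquad e\le e(\Pi)-\tfrac12(s-1)(1-m^2)+\eps .
\]
Consequently, under the assumptions of Theorem~\ref{dynamics}, each state visited in the first $\lfloor a^{-c}\rfloor$ sweeps is connected to a state with $m=0$ by a path on which $H$ never exceeds its initial value by more than $2\eps K$.
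\end{theorem}

In particular, if $K=N^{o(1)}$ and (\ref{ties}) holds, the dynamics stops in a state with overlap $1-o(1)$ and activity $k_*+o(1)$, behind a barrier $o(K)$.

\begin{proof}
Fix a large integer $r$. Switch off fewer than $r$ neurons of $\Pi$ and divide the rest into $r$ equal blocks. Divide the neurons outside $\Pi$ into $r$ reservoirs of about $N/r$ neurons each.

At stage $l$, switch off the $l$-th block of $\Pi$. Replace it by a block of the same size, made of the first neurons of reservoir $l$ which receive a field $X(B)>s/r$ from each of the $r-1$ remaining blocks $B$.

Suppose that $\Pi$ and the blocks chosen so far form a $\delta$-regular set. By Lemma~\ref{field}(a), each neuron of the reservoir qualifies with probability $a^{1-1/r+o(1)}$, independently of the others. So w.h.p.\ there are enough of them. The chosen rows are independent, and each belongs to a given pattern $\mu\ge2$ with probability at most $a^{1/r-o(1)}$. By (\ref{count}), w.h.p.\ the new block has fewer than $\delta K/(2r)$ neurons in every such pattern. Thus regularity persists through all $r$ stages.

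After stage $l$ we have $m=1-l/r+o(1)$. There are $\binom r2-\binom{r-l}2$ pairs of blocks of which at least one is new, and each contributes at least $s/r^2-o(1)$ to $w$. By (\ref{cont}), the pairs of neurons within a new block contribute at least $-Cr^{-3/2}-o(1)$. Together with (\ref{inside}), this gives
\[
e\le\Theta(1)-\tfrac12m^2-\tfrac12s\,(1-m^2)+Cr^{-1/2}+o(1).
\]
By (\ref{cont}), the same bound holds between the stages with a larger $C$. Taking $r$ large proves the first assertion.

For the second, retrace the trajectory back to $\Pi$. By Theorem~\ref{dynamics}(a) this raises $e$ by at most $\eps$. Then follow the path just constructed.
\end{proof}

\subsection{Frozen retrieval states}

Although $f$ has no retrieval minimum for $s>1$, the energy itself has deep valleys at overlap one.

\begin{theorem}\label{frozen}
Let $s>1$, $k>1$ and $y=s\sqrt{2/(k+1)}$. Suppose that $U,g\ge0$ satisfy
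\begin{equation}
s\sqrt k<U+gk<\min\{yk,\ 1+y(k-1)\}. \label{window}
\end{equation}
Let $S_*\supset\Pi$ attain $E_N(1,k)$. There are $\Delta,d_0>0$ such that w.h.p.\ in the limit {\rm(\ref{limit})},
\[
e(S')\ge e(S_*)+\Delta\,d-o(1)\qquad\text{whenever } d:=|S'\triangle S_*|/K\le d_0 .
\]
For each fixed $0<d\le d_0$ there is $T_0>0$ such that Glauber dynamics at temperature $T\le T_0/L$, started in $S_*$, w.h.p.\ stays within distance $dK$ of $S_*$ for $e^{KL}$ updates. At $T=0$ it stays there for ever.
\end{theorem}

Condition (\ref{window}) can be met at every load $s>1$, because $y>s/\sqrt k$. For $g=0$, take $k=s^2$ and $U$ slightly larger than $k$. For the parameters of Theorem~\ref{dynamics}, every $k$ slightly larger than $k_*$ will do. Indeed, at $k_*$ we have $g\le\theta(k)/k=s/\sqrt k<y$ and $\theta(k)<1+g(k-1)$.

\begin{proof}
Let $d\le1$ and $R=k+2$, and take $Q$ admissible for $S_*\cup S'$. By Theorem~\ref{statics}, $w(S_*)=G(1,k)+o(1)$. On the other hand, (\ref{upper}) and (\ref{slope}) give
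\[
w(S_*)\le G(1,k)-(s-\tfrac12)\big(k_0(S_*)-1\big)+o(1).
\]
Hence $\sum_{\mu\in Q}m_\mu(S_*)=o(1)$.

Let $\Gamma$ be the set of pairs in $S_*$ which are not inside $\Pi$, and $\gamma=(k^2-1)/2$. By (\ref{first}), $w^Q=o(1)$ on subsets of $\Pi$. Therefore
\begin{equation}
w^Q(\Gamma)=G(1,k)+o(1)=y\gamma+o(1),\qquad y^2\gamma=s^2(k-1). \label{tight}
\end{equation}
So $S_*$ uses up all the entropy available in (\ref{first}). We shall apply that inequality in the form
\begin{equation}
2w^Q(b)-\|b\|^2\le s^2\,k(S\setminus\Pi)+o(1)\qquad\text{for step functions $b$ on $S$}. \label{quad}
\end{equation}

Suppose that $S'$ arises from $S_*$ by removing $d_1K$ neurons of $\Pi$, removing $d_2K$ other neurons, and adding $d_3K$ neurons.

Let $\Gamma_-\subset\Gamma$ consist of the lost pairs. Their number is $\gamma_-K^2$, with $\gamma_-=(k-1)d_1+kd_2+O(d^2)+o(1)$. Apply (\ref{quad}) on $S_*$ with $b=y1_\Gamma-t1_{\Gamma_-}$, for fixed $t>0$. By (\ref{tight}) we obtain $w^Q(\Gamma_-)\ge(y-t/2)\gamma_--o(1)$. As $t$ is arbitrary,
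\[
w^Q(\Gamma_-)\ge y\gamma_--o(1).
\]

Let $\Gamma_+$ consist of the pairs in $S'$ which contain an added neuron. There are at most $d_3(k+d)K^2+o(K^2)$ of them. Apply (\ref{quad}) on $S_*\cup S'$ with $b=y1_\Gamma+s(k+d)^{-1/2}1_{\Gamma_+}$. This gives
\[
w^Q(\Gamma_+)\le s\,d_3\sqrt{k+d}+o(1).
\]

The patterns in $Q$ contribute at most $d_3^2/2+o(1)$ to $w(S')$. Collecting terms, with $\theta=\theta(k)$, we find
\[
e(S')-e(S_*)\ge d_1\big(1+y(k-1)-\theta\big)+d_2(yk-\theta)+d_3(\theta-s\sqrt k)-Cd^2-o(1).
\]
The three coefficients are positive by (\ref{window}). This proves the energy bound, and with it the statement for $T=0$.

Glauber updates preserve the Gibbs measure. The probability of being in $S'$ at a given step is therefore at most $\exp\{-(H(S')-H(S_*))/T\}$. There are at most $e^{dKL+K}$ states at distance $\lfloor dK\rfloor$, and each lies at least $\Delta dK/2$ above $S_*$. A union bound over these states and over $e^{KL}$ steps completes the proof, with $T_0=\Delta d/6$.
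\end{proof}

\section{Relation with Spin Glasses and Dense Submatrices}

The function $G$ marks the energy at which the annealed entropy vanishes. It thus has the form known from Derrida's random energy model [17], whose low temperature phase has one step of RSB.

With independent Gaussian couplings, maximizing $w$ is the problem of the submatrix with largest average. Its global maxima, its local maxima and the values reached by simple algorithms have been studied in [18]. With a planted submatrix or clique, the optimum as a function of the overlap was used in [19] to locate barriers. Theorem~\ref{statics} is an analogue of these results for Hebbian couplings, where the other patterns have to be controlled as well.

Revealing the disorder only as a process needs it goes back at least to the analysis of greedy algorithms on random graphs [20]. In our case neurons are tested repeatedly and may leave and return. This is why Theorem~\ref{dynamics} needs the bound (\ref{key}) on all subsets of the activated neurons.

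Theorems~\ref{dynamics}--\ref{frozen} together resemble the picture of the spherical $p$-spin model due to Cugliandolo and Kurchan [21]. The activity $k_*$ plays the part of their threshold. Deep valleys exist at every activity slightly above it, while the dynamics stops at $k_*$ in a state without an extensive barrier. For the SK model it is likewise known that strongly stable local minima exist and that low-degree algorithms do not find them [22]. In the neural network, this failure to relax is what preserves the memory.

\section{Summary and Discussion}

For sparse networks with global inhibition, we have shown that the discrepancy discussed in [4] is real and is of leading order. By (\ref{capacities}), the ratio of dynamical to equilibrium capacity is $1+\omega$ when $\omega K$ spurious neurons are tolerated. No improvement of the equilibrium calculation can remove it, since Theorem~\ref{statics} is exact in the limit. In the regime of Theorem~\ref{dynamics}(c) it is not a transient either, since the dynamics is followed to its end.

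The limits of these results should be stated. They are asymptotic as $a\to0$, and they do not decide the question for the standard model at $a=1/2$ or reproduce the numbers of [6]. Theorem~\ref{dynamics} needs $g>0$, because without inhibition $k_*$ is infinite for $s>U$. If $N\to\infty$ is taken before $a\to0$, it covers $a^{-c}$ sweeps and not all times. In that order of limits, Theorem~\ref{barrier} says that the barrier divided by $K$ becomes small with $a$, and it gives no exponent for its growth with $N$. Finally, we have studied the retention of a pattern in which the network is started. We make no claim about the completion of partial cues above $\aG$.

The main remaining question is whether the $T=0$ dynamics at fixed $a$ comes to rest before it has activated a large part of the network.

\appendix

\section{The First Moment Bound}

We prove Lemma~\ref{entropy}.

\medskip
(i) \emph{The patterns are almost disjoint.} Both $K$ and $pa$ are much larger than $\ln N$. So Chernoff's bound gives (a) with probability $1-o(N^{-3})$.

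The intersection of two patterns is binomial with mean at most $2aK$. It exceeds $D=12(aK+\ln N)$ with probability at most $2^{-D}\le N^{-8}$. We may therefore assume that all intersections are at most $D$. Since $K\ge L^6$, we have $q^2D=o(K)$. Thus any $q+1$ patterns are disjoint up to a total of $o(K)$ neurons, counted with multiplicity.

This proves the formula for $k_0$. It also shows that $q$ heavy patterns would force $k\ge2R-o(1)$, so admissible sets exist.

If a pattern has $j$ active neurons in a set $B$, then
\begin{equation}
\Sigma_B:=\sum_{\substack{i<i'\\ i,i'\in B}}x_i^\mu x_{i'}^\mu=\binom j2-a(|B|-1)j+a^2\binom{|B|}2 . \label{sigma}
\end{equation}
Hence $\Sigma_S/K^2=m_\mu^2/2+O(a+1/K)$. Summing over $Q$ completes (b).

\medskip
(ii) \emph{A single pattern.} Let $k(B)\le R$ and $Y_B=(L/K)\Sigma_B$. We show that, for every fixed $\lambda$,
\begin{equation}
\E|Y_B|^3=o(a^2L^2),\qquad \E\big[|Y_B|^3e^{\lambda|Y_B|};\ j\le K/L^2\big]=o(a^2L^2). \label{third}
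\end{equation}
Put $\rho=a|B|$. It suffices to bound both expectations by a constant times $(L/K)^3(\rho^2+\rho^3)$, since this is $O(a^2L^2(L/K+aL))$.

Let first $\rho\le1$. By (\ref{sigma}), $|\Sigma_B|\le2\rho$ for $j\le1$, and $|\Sigma_B|\le2j^2$ for $j\ge2$. A value $j\ge2$ has probability at most $\rho^2/j!$. For $2\le j\le K/L^2$ the exponential factor is at most $e^{2\lambda j/L}$. Summing over $j$ gives the bound.

Let now $\rho>1$, and put $Z=j-\rho$. Then $2\Sigma_B=Z^2-\sum_{i\in B}(x_i^\mu)^2$, which gives $|\Sigma_B|\le Z^2+2\rho$. Bernstein's inequality says that $V=Z^2/(2\rho+|Z|)$ exceeds $v$ with probability at most $2e^{-v}$. In particular $\E|\Sigma_B|^6=O(\rho^6)$. For $j\le K/L^2$ we have $|Y_B|\le2V/L+o(1)$. The Cauchy--Schwarz inequality now gives the bound.

\medskip
(iii) \emph{A fixed state.} Fix $S$ and a step function $b$, and put $Y=(L/K)\sum_{i<j}b_{ij}x_i^\mu x_j^\mu$. Then $\E Y=0$ and $\E Y^2\le a^2L^2\|b\|^2$. Moreover $Y$ is a bounded linear combination of boundedly many $Y_B$, where $B$ is a block or a union of two blocks.

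Use $e^z\le1+z+z^2/2+|z|^3e^{|z|}$, and note that $1+z+z^2/2\ge0$. For bounded $t$, (\ref{third}) gives
\[
\E\big[e^{tY};\ \mu\text{ not heavy for }S\big]\le1+\tfrac12t^2a^2L^2\|b\|^2+o(a^2L^2).
\]
Multiply over the patterns outside a fixed $Q$. For $t\ge0$, the probability that $Q$ is admissible and $w^Q(b)>z$ is then at most
\[
\exp\big\{-KL\big(tz-\tfrac14t^2s^2\|b\|^2-o(1)\big)\big\},
\]
also conditionally on the patterns in $Q$.

Let $u=k-k_0$ and $z=s\sqrt u\,\|b\|+\eps$. Choose $t=2z/(s^2\|b\|^2+\eps')$ with $\eps'=\eps^2/(2R)$. Then
\[
tz-\tfrac14t^2s^2\|b\|^2\ge\frac{s^2u\|b\|^2+\eps^2}{s^2\|b\|^2+\eps'}\ge u+c_\eps ,
\]
where $c_\eps>0$ does not depend on $S$ or $b$.

\medskip
(iv) \emph{The union bound.} There are $e^{O(L^2\ln N)}=e^{o(KL)}$ sets $Q$. Given the patterns in $Q$, the set $S^Q$ is chosen among $O(KL^2)$ neurons, in $e^{O(K\ln L)}$ ways. The rest of $S$ can be chosen in $\binom N{uK}\le e^{uKL+K}$ ways, and the partition in $e^{O(K)}$ ways.

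Hence (\ref{first}) holds with error $\eps$ for all step functions with values in a fixed finite set, except with probability $e^{-c_\eps KL/2}$. The values $0,\pm1$ show that the sum over each pair of blocks is bounded. A finite net of values therefore suffices for all step functions. Letting $\eps\to0$ slowly proves (c).

\section{The Field of a New Neuron}

We prove Lemma~\ref{field}. Fix a large $\Lambda$ and let $\delta\le1/(4\Lambda)$.

\medskip
(i) \emph{The generating function.} Let $B_1,B_2,\dots$ be boundedly many disjoint subsets of a $\delta$-regular set, of total size at most $RK$. We claim that, uniformly for $|t_l|\le\Lambda$,
\begin{equation}
\ln\int\exp\Big(L\sum_lt_lX(B_l)\Big)d\nu=L\Big(\frac{s^2}4\sum_lt_l^2\,k(B_l)+o(1)\Big). \label{mgf}
\end{equation}
The left side equals $\sum_{\mu\ge2}\psi(v_\mu)$, where
\[
v=\frac LK\sum_lt_lM(B_l),\qquad \psi(z)=\ln(1-a+ae^z)-az .
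\]
If $\mu$ is not heavy for $\bigcup_lB_l$, then $v_\mu=o(1)$ and $\psi(v_\mu)=(1+o(1))av_\mu^2/2$. If it is heavy, (R1) gives $|v_\mu|\le L/2$. Then $\psi(v_\mu)$ and $av_\mu^2/2$ both lie between $0$ and $ae^{|v_\mu|}\le\sqrt a$, and $q\sqrt a\to0$.

The sum is thus $(1+o(1))a|v|^2/2+o(1)$. By (R2) and polarization, $|v|^2=(paL^2/K)\big(\sum_lt_l^2k(B_l)+o(1)\big)$. This proves (\ref{mgf}).

\medskip
(ii) \emph{Proof of {\rm(a)}.} The upper bound is Chernoff's inequality with $t_l=2z_l/(s^2k(B_l))$. For the lower bound, tilt $\nu$ with $t_l=2(z_l+\eps)/(s^2k(B_l))$. If $\Lambda$ is large, (\ref{mgf}) holds in a neighbourhood of this point. Chernoff's inequality under the tilted law then shows that all $|X(B_l)-z_l-\eps|<\eps$, with probability tending to one. Undoing the tilt gives the lower bound with an error $O(\eps)$ in the rate, and $\eps$ is arbitrary.

\medskip
(iii) \emph{Proof of {\rm(b)}.} Apply (\ref{mgf}) to $S\setminus B$, $S\cap B$ and $B\setminus S$. Use Chernoff's inequality for $tX(S)+t'X(B)$, with $t=2z/(s^2k(S))$ and $t'=2\zeta/(s^2R)$. The terms containing $|S\cap B|$ cancel, so the joint event has rate at least
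\[
\frac{z^2}{s^2k(S)}+t'\zeta-\frac{s^2t'^2R}4=\frac{z^2}{s^2k(S)}+\frac{\zeta^2}{s^2R}.
\]
Dividing by the probability found in (a) completes the proof.

\section{The Ground State Energy}

We show that the maximum of $w$ at given $(m,k)$ has expectation at least $G(m,k)-o(1)$. The argument combines Lindeberg's replacement method [23] with a comparison of covariances of Slepian type.

Fix $B_0\subset\Pi$ of size $\lfloor m|\Pi|\rfloor$, and let $u=k-m$. Since $\E\,w(B_0)=0$, we may assume $u>0$. Let $B$ range over the sets of $\ell=\lfloor uK\rfloor$ neurons outside $\Pi$. Write
\[
w(B_0\cup B)-w(B_0)=\sum_{\mu\ge2}V_\mu(B),
\]
where $V_\mu$ is the contribution of pattern $\mu$.

\medskip
(i) \emph{A linear process.} Put $\sigma^2=a^2(1-a)^2/K^4$ and $j=|B\cap B'|$. Then
\[
\E\,V_\mu(B)V_\mu(B')=\sigma^2j\Big(|B_0|+\frac{j-1}2\Big)\le\sigma^2j\Big(|B_0|+\frac{\ell-1}2\Big),
\]
with equality for $B=B'$. The right side is the covariance of
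\[
\tilde V_\mu(B)=\sigma\Big(|B_0|+\frac{\ell-1}2\Big)^{1/2}\sum_{i\in B}z_i^\mu ,
\]
where the $z_i^\mu$ are independent standard Gaussians.

Divide the neurons outside $\Pi$ into $\ell$ groups of size about $1/(ua)$, and pick the best neuron of each group. The maximum of that many standard Gaussians has mean $(1+o(1))\sqrt{2L}$. Hence
\[
\E\max_B\sum_\mu\tilde V_\mu(B)\ge(1+o(1))\,\sigma\sqrt p\,\sqrt{K(k+m)/2}\ uK\sqrt{2L}=G(m,k)+o(1).
\]

\medskip
(ii) \emph{Replacing one pattern.} Fix $\beta>0$, and consider
\[
F=\E\ln\sum_B\exp\Big(\beta KL\sum_\mu V_\mu(B)\Big).
\]
We replace the $V_\mu$ by the $\tilde V_\mu$ one at a time. Let $\langle\cdot\rangle$ be the Gibbs average over $B$ formed with all terms but the $\mu$-th. It is independent of $V_\mu$ and $\tilde V_\mu$. Put $W=\beta KL(V_\mu-\langle V_\mu\rangle)$, and define $\tilde W$ likewise. The replacement lowers $F$ by $\E\ln\langle e^W\rangle-\E\ln\langle e^{\tilde W}\rangle$.

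We have $\langle e^W\rangle\ge1+\big(\langle W^2\rangle/2-\langle|W|^3\rangle/6\big)_+$, and $\ln(1+z)\ge z-z^{3/2}$ for $z\ge0$. Therefore
\[
\ln\langle e^W\rangle\ge\tfrac12\langle W^2\rangle-\langle|W|^3\rangle .
\]
Since $KL\,V_\mu(B)=Y_{B_0\cup B}-Y_{B_0}$, the last term has mean $o(a^2L^2)$, by (\ref{third}).

Given the Gibbs average, $\tilde W(B)$ is a centred Gaussian of variance $O(a^2L^2)$. So
\[
\E\ln\langle e^{\tilde W}\rangle\le\E\langle e^{\tilde W}\rangle-1\le\tfrac12\E\langle\tilde W^2\rangle+O(a^4L^4).
\]
Finally $\E\langle W^2\rangle\ge\E\langle\tilde W^2\rangle$, because the two processes have equal variances and $V_\mu$ has the smaller covariances.

\medskip
(iii) \emph{Conclusion.} Each replacement raises $F$ by at most $o(a^2L^2)$, so all of them together raise it by at most $o(KL)$. There are at most $e^{uKL+K}$ sets $B$. It follows that
\[
\E\max_Bw(B_0\cup B)\ge G(m,k)-u/\beta-o(1).
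\]
Since $\beta$ is arbitrary, this completes the proof of Theorem~\ref{statics}.

\begin{thebibliography}{99}

\bibitem{1} J.J. Hopfield, Proc. Natl. Acad. Sci. USA {\bf 79}, 2554 (1982)

\bibitem{2} D.J. Amit, H. Gutfreund, and H. Sompolinsky, Ann. Phys. (N.Y.) {\bf 173}, 30 (1987)

\bibitem{3} A. Crisanti, D.J. Amit, and H. Gutfreund, Europhys. Lett. {\bf 2}, 337 (1986)

\bibitem{4} H. Steffan and R. K\"uhn, Z. Phys. B {\bf 95}, 249 (1994); arXiv:cond-mat/9404036

\bibitem{5} H. Horner, Z. Phys. B {\bf 75}, 133 (1989); C.J. Perez-Vicente and D.J. Amit, J. Phys. A {\bf 22}, 559 (1989)

\bibitem{6} B.M. Forrest and A. Loettgers, Z. Phys. B {\bf 88}, 309 (1992), as quoted in [4]

\bibitem{7} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, {\em Free energy of the Hopfield model}, arXiv:2611.03306

\bibitem{8} A. Alessandrelli and A. Fachechi, {\em Towards equilibrium physics of the Hopfield model: preliminary results on the numerical solution of the Parisi formula}, arXiv:2612.23419

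\bibitem{9} C.M. Newman, Neural Networks {\bf 1}, 223 (1988); J. Koml\'os and R. Paturi, Neural Networks {\bf 1}, 239 (1988); M. Talagrand, Probab. Theory Relat. Fields {\bf 110}, 177 (1998); see also M. Stojnic, {\em Capacity of the Hebbian-Hopfield network associative memory}, arXiv:2403.01907

\bibitem{10} V. Gripon, J. Heusel, M. L\"owe, and F. Vermet, {\em A comparative study of sparse associative memories}, arXiv:1512.08892

\bibitem{11} E. Gardner, J. Phys. A {\bf 19}, L1047 (1986); A. Treves and D.J. Amit, J. Phys. A {\bf 21}, 3155 (1988)

\bibitem{12} D.G. Clark, {\em Transient dynamics of associative memory models}, arXiv:2506.05303

\bibitem{13} Y. Dandi, D. Gamarnik, F. Pernice, and L. Zdeborov\'a, {\em Sequential dynamics in Ising spin glasses}, arXiv:2506.09877

\bibitem{14} M.V. Tsodyks and M.V. Feigel'man, Europhys. Lett. {\bf 6}, 101 (1988)

\bibitem{15} J. Buhmann, R. Divko, and K. Schulten, Phys. Rev. A {\bf 39}, 2689 (1989)

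\bibitem{16} E. Gardner, J. Phys. A {\bf 21}, 257 (1988)

\bibitem{17} B. Derrida, Phys. Rev. B {\bf 24}, 2613 (1981)

\bibitem{18} S. Bhamidi, P.S. Dey, and A.B. Nobel, Probab. Theory Relat. Fields {\bf 168}, 919 (2017); D. Gamarnik and Q. Li, Ann. Statist. {\bf 46}, 2511 (2018); V. Erba, F. Krzakala, R. P\'erez Ortiz, and L. Zdeborov\'a, {\em Statistical mechanics of the maximum-average submatrix problem}, J. Stat. Mech. (2024)

\bibitem{19} D. Gamarnik, A. Jagannath, and S. Sen, Probab. Theory Relat. Fields {\bf 181}, 757 (2021); D. Gamarnik and I. Zadik, {\em The landscape of the planted clique problem: dense subgraphs and the overlap gap property}, Ann. Appl. Probab. {\bf 34} (2024)

\bibitem{20} G.R. Grimmett and C.J.H. McDiarmid, Math. Proc. Cambridge Philos. Soc. {\bf 77}, 313 (1975)

\bibitem{21} L.F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. {\bf 71}, 173 (1993)

\bibitem{22} Y. Dandi, D. Gamarnik, and L. Zdeborov\'a, {\em Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality}, preprint (2023); D. Minzer, A. Sah, and M. Sawhney, {\em On perfectly friendly bisections of random graphs}, preprint (2023); B. Huang and M. Sellke, {\em Strong low degree hardness for stable local optima in spin glasses}, preprint (2025)

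\bibitem{23} S. Chatterjee, Ann. Probab. {\bf 34}, 2061 (2006)

\end{thebibliography}
\end{document}
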